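# Truncated Averages in Hybrid Steepest Descent: A Sharp Weight Condition for Uniform Fluctuation Bounds

Claude

*Autonomous unpublished manuscript*

Duan's hybrid steepest descent algorithm treats an equilibrium problem and infinitely many strict pseudo-contractions by averaging the first $n$ mappings with weights $\omega_i$. It converges strongly for all positive summable weights. We determine when this can be improved to a bound on the number of $\varepsilon$-jumps of the iterates that is uniform over all normalized problems. Let the relaxation and resolvent parameters be constant, and let the step sizes $\alpha_n$ decrease to zero with $1/\alpha_{n+1}-1/\alpha_n$ bounded. Then such a bound exists for every $\varepsilon$ if and only if $\sum_{i>n}\omega_i=O(\alpha_n)$. Otherwise it fails already for linear mappings of the plane. If the relative tail of the weights is at most $K\alpha_n$ with $K\ge2$, the bound is $O(K\log K)$ for fixed $\varepsilon$. For $\alpha_n=\alpha_1n^{-b}$, $0<b<1$, and fixed $\varepsilon\le1/4$, we prove two sharp results using infinite-dimensional linear examples. The order $K\log K$ is attained, and for $\omega_n\asymp n^{-1-\sigma}$, $0<\sigma<b$, the worst-case number of jumps among $N$ iterates has exact order $N^{\min\{b-\sigma,\,1-b/2\}}$.

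## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. A *problem* consists of the following data and a starting point $x_1\in H$.

(i) A $k$-Lipschitzian and $\eta$-strongly monotone operator $A:H\to H$, where $0<\eta\le k$, and an $l$-Lipschitzian mapping $V:H\to H$.

(ii) Mappings $S_i:C\to C$, $i\ge1$, that are $\kappa_i$-strict pseudo-contractions, meaning that $0\le\kappa_i<1$ and
$$\|S_ix-S_iy\|^2\le\|x-y\|^2+\kappa_i\|(I-S_i)x-(I-S_i)y\|^2 .$$
We put $S_i'=\theta_iI+(1-\theta_i)S_i$ with $\theta_i\in[\kappa_i,1)$.

(iii) A monotone bifunction $F:C\times C\to\mathbb R$ that vanishes on the diagonal, is upper hemicontinuous in its first variable, and is convex and lower semicontinuous in its second. Its equilibrium set is $\mathrm{EP}(F)=\{x\in C:F(x,y)\ge0\ \forall y\in C\}$, and its resolvent is $T_r$.

We assume that $\Omega=\bigcap_i\mathrm{Fix}(S_i)\cap\mathrm{EP}(F)$ is nonempty. Fix $0<\mu<2\eta/k^2$ and $\gamma>0$ such that
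$$\nu:=\tau-\gamma l>0,\qquad\text{where }\tau=\mu(\eta-\mu k^2/2).$$
The aim is to solve the variational inequality for $B=\mu A-\gamma V$ over $\Omega$.

The hybrid steepest descent method is due to Yamada [1], and general forms of it were studied by Marino and Xu [2] and Tian [3]. For infinite families, He and Sun [4] replaced the usual $W$-mapping by the truncated average
$$L_n=\frac1{s_n}\sum_{i=1}^n\omega_iS_i',\qquad s_n=\sum_{i=1}^n\omega_i,\qquad\omega_i>0,\quad\sum_{i=1}^\infty\omega_i=1 .$$
Duan [5] combined these ingredients. With constant parameters $\beta\in(0,1)$ and $r>0$, the algorithm of [5] is
$$x_{n+1}=G_nx_n,\qquad G_n=\alpha_n\gamma V+(I-\mu\alpha_nA)U_n,\qquad U_n=\beta I+(1-\beta)L_nT_r. \tag{1}$$
By [5, Theorem 13], it converges strongly whenever $\alpha_n\to0$ and $\sum\alpha_n=\infty$. No relation between the weights and the step sizes is required.

Computable rates of convergence are in general unavailable for such methods [6]. Körnlein [7] obtained rates of metastability for Yamada's method with finitely many mappings, and Kohlenbach and Pinto [8] transferred such rates from Browder and Halpern iterations to their viscosity versions. A stronger kind of information is a bound on the number of fluctuations [9], as is known for linear ergodic averages [10]. Weight-dependent rates for $W$-mappings, under error bounds and for coordinate projections, appear in [11]. To our knowledge, the effect of truncation on fluctuations has not been determined.

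Let $J(\{x_n\};\varepsilon)$ be the supremum of the integers $J$ for which there are indices $m_1<m_1'\le m_2<m_2'\le\dots\le m_J<m_J'$ with $\|x_{m_i'}-x_{m_i}\|\ge\varepsilon$. These pairs are called *$\varepsilon$-jumps*. A problem is *normalized* if some $p\in\Omega$ satisfies
$$\|x_1-p\|\le1,\qquad\|Bp\|\le\mu\eta .$$
Every problem can be normalized by rescaling. With all scalar parameters, step sizes and weights fixed, let $\mathcal J(\varepsilon)$ be the supremum of $J(\{x_n\};\varepsilon)$ over all normalized problems in all Hilbert spaces. Define $\mathcal J_N(\varepsilon)$ in the same way using only $x_1,\dots,x_N$.

We always assume that, for some $\Lambda$,
$$\alpha_n\in(0,1),\qquad\alpha_n\to0,\qquad\frac1{\alpha_1}\le\Lambda,\qquad0\le\frac1{\alpha_{n+1}}-\frac1{\alpha_n}\le\Lambda. \tag{2}$$
This covers $\alpha_n=\alpha_1n^{-b}$ for $0<b\le1$. The decisive quantity is
$$K=\sup_{n\ge1}\frac{1-s_n}{s_n\alpha_n}, \tag{3}$$
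which is finite exactly when $\sum_{i>n}\omega_i=O(\alpha_n)$.

In this paper we prove that $\mathcal J(\varepsilon)$ is finite for all $\varepsilon$ if and only if $K<\infty$ (Theorem 8). For $\alpha_n=\alpha_1n^{-b}$ with $b<1$ and fixed $\varepsilon\le1/4$, we find the optimal dependence on $K$ and the exact growth of $\mathcal J_N$ for power weights (Theorem 10). The proofs do not use the convergence theorem of [5].

## 2. Preliminaries

**Lemma 1** (see [12, 13]). *Each $S_i'$ is nonexpansive, and $\mathrm{Fix}(S_i')=\mathrm{Fix}(S_i)$. For $x\in H$ there is a unique $z=T_rx\in C$ with $F(z,y)+r^{-1}\langle y-z,z-x\rangle\ge0$ for all $y\in C$. The mapping $T_r$ is nonexpansive, and $\mathrm{Fix}(T_r)=\mathrm{EP}(F)$.*

In Lemmas 2–4 we fix a normalized problem. Let $\mathbb B$ be the closed ball with center $p$ and radius $R=\mu\eta/\nu$. The assumptions give $\mu k<2$, $\nu\le\tau\le1/2$, and $1\le R\le2/\nu$. The operator $B$ is $3$-Lipschitzian and $\nu$-strongly monotone. We write $X\lesssim Y$ if $X\le cY$ with $c>0$ depending only on $\nu$ and $\Lambda$. Put
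$$e_n=\alpha_n-\alpha_{n+1}+\frac{\omega_{n+1}}{s_{n+1}},\qquad\text{so that}\qquad\sum_{n\ge m}e_n\le(1+K)\alpha_m. \tag{4}$$

**Lemma 2.** *The mapping $G_n$ is a $(1-\nu\alpha_n)$-contraction of $\mathbb B$ into itself. Let $z_n$ be its fixed point. For $x,w\in\mathbb B$,*

(i) $\|G_nx-U_nx\|\lesssim\alpha_n$ *and* $\|G_{n+1}x-G_nx\|\lesssim e_n$;

(ii) $\langle Bz_n,z_n-w\rangle\lesssim\alpha_n+\|w-U_nw\|/\alpha_n$;

(iii) $\|G_nx-w\|^2\le(1-\nu\alpha_n)\|x-w\|^2+2\alpha_n\langle Bw,w-G_nx\rangle+12R\|w-U_nw\|$.

*Proof.* The Lipschitz constant of $I-\mu A$ is at most $\sqrt{1-2\tau}\le1-\tau$, so that of $I-\mu\alpha_nA$ is at most $1-\tau\alpha_n$. This gives the contraction property. The ball is invariant because $G_np-p=-\alpha_nBp$.

Write $G_n=U_n-\alpha_nB_n$ with $B_n=\mu AU_n-\gamma V$. On $\mathbb B$ we have $\|B_nx\|\lesssim1$ and $\|B_nx-Bx\|\le2\|x-U_nx\|$. Together with $L_{n+1}-L_n=(\omega_{n+1}/s_{n+1})(S_{n+1}'-L_n)$, this proves (i).

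Since $z_n-U_nz_n=-\alpha_nB_nz_n$, monotonicity of $I-U_n$ gives
$$\alpha_n\langle B_nz_n,z_n-w\rangle\le2R\|w-U_nw\|.$$
Also $\|B_nz_n-Bz_n\|\lesssim\alpha_n$, and (ii) follows.

For (iii), combine
$$\|G_nx-w\|^2\le\|G_nx-G_nw\|^2+2\langle G_nw-w,G_nx-w\rangle$$
with $\|G_nw-w+\alpha_nBw\|\le3\|w-U_nw\|$. ∎

In particular, for any orbit $w_{n+1}=G_nw_n$ in $\mathbb B$, the steps $d_n=\|w_{n+1}-w_n\|$ satisfy
$$d_{n+1}-(1-\nu\alpha_{n+1})d_n\lesssim e_n. \tag{5}$$

**Lemma 3.** *If $K<\infty$, $w\in\mathbb B$, and $n\le m$, then*
$$\|w-U_nw\|\le\|w-U_mw\|+\big(2RK\alpha_n\|w-U_mw\|\big)^{1/2}.$$

*Proof.* Put $v=T_rw$, $\pi_i=\omega_i/s_m$, and $\xi_i=S_i'v-L_mv$ for $i\le m$. Then $\sum\pi_i\xi_i=0$ and
$$\sum\pi_i\|\xi_i\|^2=\sum\pi_i\|S_i'v-p\|^2-\|L_mv-p\|^2\le\|w-p\|^2-\|L_mv-p\|^2\le\frac{2R\|w-U_mw\|}{1-\beta}.$$
Moreover,
$$L_nv-L_mv=\sum\pi_i\Big(\frac{s_m}{s_n}\mathbf 1_{i\le n}-1\Big)\xi_i,\qquad\sum\pi_i\Big(\frac{s_m}{s_n}\mathbf 1_{i\le n}-1\Big)^2=\frac{s_m-s_n}{s_n}\le K\alpha_n .$$
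Apply the Cauchy–Schwarz inequality and use $U_nw-U_mw=(1-\beta)(L_nv-L_mv)$. ∎

The next lemma is a counterpart, for approximate variational inequalities, of the relaxed quasi-orthogonality of Feischl [14] and Feischl and Niederkofler [15]. We prove it with a one-sided multiplier in the spirit of Zames and Falb [16], without optimizing the exponent.

**Lemma 4.** *There are $c_0>0$ and $\vartheta\in(0,1)$, depending only on $\nu$, with the following property. If $\{\zeta_i\}\subset\mathbb B$, $\rho>0$, and $\langle B\zeta_i,\zeta_i-\zeta_j\rangle\le c_0\rho^2$ for all $i<j$, then $J(\{\zeta_i\};\rho)\lesssim\rho^{-2/\vartheta}$.*

*Proof.* Given $J$ jumps, keep only their endpoints and relabel them $\zeta_1,\dots,\zeta_M$, where $M\le2J$. Put $f_i=\zeta_i-\zeta_M$ and $g_i=B\zeta_i-B\zeta_M$ for $1\le i\le M$, and $f_i=g_i=0$ for all other $i\in\mathbb Z$.

Define $\vartheta$ by $\tan(\pi\vartheta/2)=\nu/6$, and expand $(1-z)^\vartheta=1-\sum_{j\ge1}t_jz^j$. Then $t_j>0$, $t_1=\vartheta$, $\sum t_j=1$, and
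$$\sum_{j\ge i}t_j=\prod_{j<i}(1-\vartheta/j)\le i^{-\vartheta}.$$
On $\ell^2(\mathbb Z;H)$ let $(Df)_i=\sum_jt_j(f_i-f_{i+j})$. The hypothesis gives $\langle B\zeta_i,(Df)_i\rangle\le c_0\rho^2$ for $1\le i\le M$. Since $\sum_{i=1}^M(Df)_i=\sum_{i=1}^Mf_i\sum_{j\ge i}t_j$, summation yields
$$\langle g,Df\rangle-Mc_0\rho^2\lesssim M^{1-\vartheta}.$$

The symmetric part of $D$ has the bilinear form
$$\mathcal E(f,g)=\tfrac12\sum_jt_j\sum_i\langle f_i-f_{i+j},g_i-g_{i+j}\rangle .$$
The properties of $B$ give $\mathcal E(f,g)\ge\nu\mathcal E(f,f)$ and $\mathcal E(g,g)\le9\mathcal E(f,f)$. The symbol $(1-e^{\mathrm i\xi})^\vartheta$ of $D$ has argument in $[-\pi\vartheta/2,\pi\vartheta/2]$. By Plancherel's theorem,
$$\langle g,Df\rangle\ge\mathcal E(f,g)-\tan(\pi\vartheta/2)\sqrt{\mathcal E(f,f)\mathcal E(g,g)}\ge\frac\nu2\mathcal E(f,f)\ge\frac{\nu\vartheta}4J\rho^2 .$$
With $c_0=\nu\vartheta/16$ we obtain $J\rho^2\lesssim J^{1-\vartheta}$. ∎

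We now prepare the lower bounds. In all of them we take
$$C=H,\qquad F=0,\qquad A=\eta I,\qquad\gamma V\equiv\mu\eta u,\qquad x_1=u,\qquad\|u\|=1,$$
and the $S_i'$ are linear and nonexpansive. We take $\theta_i=0$ and $S_i=S_i'$. (For other prescribed $\theta_i$, the $\theta_i$-strict pseudo-contraction $(S_i'-\theta_iI)/(1-\theta_i)$ gives the same iterates.) These problems are normalized with $p=0$, and (1) becomes
$$x_{n+1}=a_nu+(1-a_n)U_nx_n,\qquad a_n=\mu\eta\alpha_n. \tag{6}$$
We shall always have $U_nu=u$ until $a_n\le1$. Hence $\|x_n\|\le1$ for all $n$.

**Lemma 5.** *Let $Y$ and $P_0=0,P_1,P_2,\dots$ be skew-adjoint operators, and put $\Delta P_n=P_n-P_{n-1}$. Suppose that $\|Y\|\le(1-\beta)/2$ and $\|\Delta P_n\|\le(1-\beta)\omega_n/2$. Then there are linear nonexpansive mappings $S_n$ for which*
$$U_n=I-Y-\frac{P_n}{s_n}-D_n,\qquad D_n=\frac2{1-\beta}\Big(Y^*Y+\frac1{s_n}\sum_{i\le n}\frac{\Delta P_i^*\Delta P_i}{\omega_i}\Big). \tag{7}$$

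*Proof.* For skew-adjoint $X$ with $\|X\|\le1$, let $\psi(X)=I-X+X^2$. Then $\psi(X)^*\psi(X)=I-X^*X+(X^*X)^2\le I$. Take
$$S_n=\frac12\psi\Big(\frac{2Y}{1-\beta}\Big)+\frac12\psi\Big(\frac{2\Delta P_n}{(1-\beta)\omega_n}\Big)$$
and form the weighted average. ∎

**Lemma 6.** *In the setting of (6) and (7), let $0<a\le10^{-3}$. Suppose that for $m\le n<m'$ we have $0.99a\le a_n\le a$, $s_n\ge0.999$, and*
$$\|y_n\|\le1,\quad y_{n+1}=e^{-Y}y_n,\quad P_ny_n=a(u-y_n),\quad\|Y^2y_n\|\le\frac a{100},\quad\|D_ny_n\|\le\frac a{100}.$$
*Then $\|x_n-y_n\|\le1/15$ for $m+5/a\le n\le m'$.*

*Proof.* We have
$$G_ny_n-y_{n+1}=(I-Y-e^{-Y})y_n+\Big(a_n-\frac a{s_n}\Big)(u-y_n)-D_ny_n+a_n(y_n-U_ny_n).$$
Note that $\|(I-Y-e^{-Y})y_n\|\le\|Y^2y_n\|/2$ and $\|Yy_n\|^2\le\|Y^2y_n\|$. The four terms therefore have norms at most $0.005a$, $0.023a$, $0.01a$, and $0.006a$. Their sum is less than $a_n/20$, so
$$\|x_{n+1}-y_{n+1}\|\le(1-a_n)\|x_n-y_n\|+a_n/20 .$$
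In the stated range this gives $\|x_n-y_n\|\le1/20+2e^{-4.95}<1/15$. ∎

By (7), every change of $P_n$ leaves permanent damping in $D_n$. The following construction keeps this damping small. It joins $u$ to a chain of moving wave packets in which the strong links move slowly and the fast links are weak. The bound (8) in the proof is an elementary case of Kato smoothness [17].

**Lemma 7.** *Let $0<v\le1$, and let $M$ be an integer with $m:=vM>1$. On a Hilbert space $\mathbb Ru\oplus H'$ there are skew-adjoint operators $Y,P_0,\dots,P_{3M}$ and vectors $y_n=e^{-nY}y_0$ such that $Yu=0$, $\|Y\|\le v$, $P_0=P_{3M}=0$, $\|y_0\|\le1$, and*

(i) $P_ny_n=u-y_n$ *for* $M\le n\le2M$;

(ii) $\|y_{n+t}-y_n\|\ge3/7$ *for* $t\ge2/v$;

(iii) *with an absolute constant $c_1$, for all $y$,*
$$\|\Delta P_n\|\le c_1v,\qquad\sum_n\|\Delta P_ny\|^2\le c_1v\|y\|^2,\qquad\sum_n\|\Delta P_nu\|^2\le c_1vm^{-1/3}.$$

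*Proof.* Choose $d\ge1$ with $64^{d-1}<m\le64^d$, and put $v_j=64^{-j}v$. For $0\le j<d$, let $H_j$ be a copy of $L^2((0,1);\mathbb C)$, regarded as a real Hilbert space, and let $\varphi_j\in H_j$ be the constant function $1$. Put $H_d=\mathbb Ru$ and $\varphi_d=u$. On $\bigoplus_{j\le d}H_j$, let $Y$ act as multiplication by $\mathrm iv_j\xi$ on $H_j$ for $j<d$, and as zero on $H_d$. Set $Q=e^{-Y}$.

Put $b_j=2^{-j}$ for $j<d$, $b_d=1$, and $\Phi_j=\sum_{i=0}^jb_i^2$. Then $2\le\Phi_d\le7/3$. With $(f\wedge g)y=\langle y,f\rangle g-\langle y,g\rangle f$, define
$$h_j=\frac{\Phi_j}{b_jb_{j+1}}\le3\cdot4^j\quad(j<d),\qquad Z=\sum_{j<d}h_j\,\varphi_j\wedge\varphi_{j+1},\qquad y_0=\frac1{\Phi_d}\sum_{j\le d}b_j\varphi_j .$$
For $j<d$, the coefficient of $\varphi_j$ in $\Phi_d(I+Z)y_0$ is $b_j+(\Phi_{j-1}-\Phi_j)/b_j=0$, where $\Phi_{-1}=0$. The coefficient of $\varphi_d$ is $1+\Phi_{d-1}=\Phi_d$. Hence $(I+Z)y_0=u$. Define
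$$P_n=\chi_nQ^nZQ^{-n},\qquad\chi_n=\min\{n/M,\,1,\,3-n/M\}.$$
Since $Qu=u$, (i) follows. Considering only the component in $H_0$, we get
$$\|y_{n+t}-y_n\|^2\ge\Phi_d^{-2}\Big(2-\frac{2\sin tv}{tv}\Big),$$
which proves (ii).

Call $f\in H_j$ *flat* if $|f|\le1$ pointwise, or, for $j=d$, if $\|f\|\le1$. For flat $f\in H_j$,
$$\sum_{n=1}^{3M}\langle y,Q^nf\rangle^2\le\frac{2\pi}{v_j}\|y\|^2. \tag{8}$$
For $j<d$ this is Bessel's inequality on $(0,2\pi/v_j)\supset(0,1)$. For $j=d$ it follows from $M\le1/v_d$.

The $j$th link contributes $h_j\chi_nQ^n\varphi_j\wedge Q^n\varphi_{j+1}$ to $P_n$. We have $|\chi_n-\chi_{n-1}|\le1/M\le v_j$. The vectors $Q^{-1}\varphi_j$, $(I-Q^{-1})\varphi_j/v_j$, and $(I-Q^{-1})\varphi_{j+1}/v_j$ are flat. By the discrete product rule, the contribution of this link to $\Delta P_n$ is a sum of three terms
$$h_jv_j\,\epsilon_n\,Q^nf\wedge Q^nf',$$
where $|\epsilon_n|\le1$, and $f\in H_j$ and $f'\in H_{j+1}$ are flat and independent of $n$.

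Each term has norm at most $h_jv_j\le3\cdot16^{-j}v$. By (8), its values at $y$ form a sequence of $\ell^2$ norm at most
$$h_jv_j(4\pi/v_{j+1})^{1/2}\|y\|\le48\sqrt\pi\,2^{-j}v^{1/2}\|y\|.$$
Summation over $j$ proves the first two bounds in (iii). For $y=u$, only $j=d-1$ contributes, and $4^{-d}\le m^{-1/3}$ gives the third. ∎

## 3. Main Results

**Theorem 8.** *Let $\{x_n\}$ be generated by (1) with step sizes satisfying (2), and let $K$ be given by (3).*

(i) *If $K<\infty$, there are $c$ and $q$, depending only on $\nu$ and $\Lambda$, such that*
$$\mathcal J(\varepsilon)\le c\,(1+K)\log(2+K)\,\varepsilon^{-q},\qquad0<\varepsilon<1 .$$

(ii) *If $K=\infty$, then $\mathcal J(1/2)=\infty$. This holds already for $H=\mathbb R^2$, $F=0$, $A=\eta I$, constant $V$, and linear mappings $S_i$.*

*Proof.* Steps 1–4 prove (i), and Step 5 proves (ii).

For (i), fix a normalized problem. Put $\rho=c'\varepsilon^2$ and $\delta=c''\rho^2$, where $c',c''\in(0,1/2)$ are sufficiently small in terms of $\nu$ and $\Lambda$. The implicit constants in Steps 1–3 do not depend on $c'$ or $c''$. Define
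$$\lambda=\frac{\delta^{\Lambda/\nu}}{1+\Lambda}\le\delta^2,\qquad n_j=\min\{n:\alpha_n\le\lambda^j\alpha_1\}\quad(j\ge0).$$
Call $[n_j,n_{j+1}]$ a *block*. Condition (2) gives $\alpha_n/\alpha_{n+1}\le1+\Lambda\alpha_n\le e^{\Lambda\alpha_n}$. Consequently,
$$\frac{\lambda^j\alpha_1}{1+\Lambda}\le\alpha_{n_j}\le\lambda^j\alpha_1,\qquad\prod_{n_j\le n<n_{j+1}}(1-\nu\alpha_n)\le\Big(\frac{\alpha_{n_{j+1}}}{\alpha_{n_j}}\Big)^{\nu/\Lambda}\le\delta. \tag{9}$$

*Step 1. Each block contains $\lesssim(1+K)\lambda^{-2}\varepsilon^{-1}$ jumps.*

Let $\{w_n^j\}_{n\ge n_j}$ be the orbit of (1) started at $w^j_{n_j}=z_{n_j}$. By (9),
$$\|x_n-w_n^j\|\le2R\delta\qquad(n\ge n_{j+1}). \tag{10}$$
The first step of this orbit is zero. Hence (4) and (5) show that its steps $d_n$ satisfy
$$\sup_nd_n+\sum_n\alpha_{n+1}d_n\lesssim(1+K)\alpha_{n_j}. \tag{11}$$
By (9), its length on $[n_{j+1},n_{j+2}]$ is $\lesssim(1+K)\lambda^{-2}$. Since $4R\delta\le\varepsilon/2$, every $\varepsilon$-jump of $\{x_n\}$ in this block is an $\varepsilon/2$-jump of $\{w_n^j\}$. This proves the claim for all blocks but the first. On the first block we use $\{x_n\}$ itself, which satisfies (11) with $j=0$ because $\|x_2-x_1\|\le2R\Lambda\alpha_1$.

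*Step 2. Late points almost satisfy earlier variational inequalities.*

By (11) and Lemma 2(i), $\|w_m^j-U_mw_m^j\|\lesssim(1+K)\alpha_{n_j}$ for $m\ge n_j$. Put $g=1+\lceil\log_2(1+K)\rceil$. For $j\ge g$, $m\ge n_j$, and $n\le n_{j-g}$, Lemma 3 and (9) give
$$\|w_m^j-U_nw_m^j\|\lesssim(1+K)\lambda^{g/2}\alpha_n\le(1+K)\delta^g\alpha_n\le\delta\alpha_n. \tag{12}$$

Let $N_i=n_{i(g+1)}$ for $i\ge0$, and let $\zeta_i=z_{N_i}$ for $i\ge1$. Taking $j=i(g+1)$ and $m=n_j$ in (12), we obtain
$$\|\zeta_i-U_n\zeta_i\|\lesssim\delta\alpha_n\qquad(n\le N_{i-1}). \tag{13}$$
Since $\alpha_{N_i}\le\delta$ for $i\ge1$, Lemma 2(ii) yields $\langle B\zeta_i,\zeta_i-\zeta_j\rangle\lesssim\delta$ for $i<j$. For small $c''$, Lemma 4 applies:
$$J(\{\zeta_i\};\rho)\lesssim\rho^{-2/\vartheta}. \tag{14}$$
Next take $j=i(g+1)+g$ and $n=N_i$ in (12). Lemma 2(ii) and (10) give
$$\langle B\zeta_i,\zeta_i-x_m\rangle\lesssim\delta\qquad(m\ge N_{i+1}). \tag{15}$$

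*Step 3. The iterates are almost constant on all but boundedly many intervals $[N_i,N_{i+1}]$.*

Call this interval *quiet* if $i\ge3$ and $\|\zeta_{j+1}-\zeta_j\|<\rho$ for $i-2\le j\le i+1$. By (14), the number of nonquiet intervals is $\lesssim\rho^{-2/\vartheta}$.

For a quiet interval put $w=\zeta_{i+2}$. Then $\|w-\zeta_{i-2}\|<4\rho$, so (15) gives $\langle Bw,w-x_m\rangle\lesssim\rho$ for $m\ge N_{i-1}$. By (13) and Lemma 2(iii),
$$\|x_{n+1}-w\|^2-(1-\nu\alpha_n)\|x_n-w\|^2\lesssim\rho\alpha_n\qquad(N_{i-1}\le n\le N_{i+1}).$$
Iterating and using (9), we get $\|x_n-w\|^2\lesssim\rho$ on $[N_i,N_{i+1}]$. For small $c'$, this means
$$\|x_n-\zeta_{i+2}\|\le\varepsilon/4\qquad(N_i\le n\le N_{i+1}). \tag{16}$$

*Step 4. Count the jumps.*

Fix a system of $\varepsilon$-jumps. At most two of them meet a given block without being contained in it. Each nonquiet interval consists of $g+1$ blocks. By Step 1, the number of jumps with an endpoint in a nonquiet interval is
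$$\lesssim\rho^{-2/\vartheta}(g+1)(1+K)\lambda^{-2}\varepsilon^{-1}.$$
By (16), the remaining jumps give a system of $\varepsilon/2$-jumps of $\{\zeta_i\}$, and (14) bounds their number. Thus (i) holds with $q=1+4/\vartheta+8\Lambda/\nu$.

*Step 5. Construct planar examples when $K=\infty$.*

Write $\omega(E)=\sum_{n\in E}\omega_n$. For $a=0.99^j$, consider the interval of indices $\mathcal I=\{n:0.99a<a_n\le a\}$. If $\omega(\mathcal I)/a$ were bounded as $j\to\infty$, a geometric sum would give $1-s_n=O(a_n)$. So there is a sequence of these intervals along which $a\to0$ and $\omega(\mathcal I)/a\to\infty$. All limits below are taken along this sequence, and we build one problem for each sufficiently late interval.

Use Lemma 5 on $H=\mathbb C$ with $u=1$, $Y=0$, and $P_n=\mathrm ih_n$ for real $h_n$. On an interval $E$ we can change $h$ by any amount $\Delta$ with $|\Delta|\le(1-\beta)\omega(E)/2$, using the increments $\Delta\,\omega_n/\omega(E)$. This adds $\Delta^2/\omega(E)$ to the sum in (7). Outside the intervals specified below, $h$ is kept constant.

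Let $\ell=\lfloor1/(10a)\rfloor$, and let $\omega^*$ be the largest weight of a subinterval of $\mathcal I$ with at most $\ell$ elements. After passing to a subsequence, one of two cases occurs.

*Case 1: $\omega^*/a\to\infty$.* Fix $\Gamma\ge11$, and raise $h$ from $0$ to $\Gamma a$ on a subinterval attaining $\omega^*$. Then $D_n=o(a)$ uniformly in $n$. From the start of that subinterval onward,
$$|x_{n+1}-e^{-\mathrm ih_n/s_n}x_n|\le2a+o(a)\le2.1a .$$
The iterate equals $1$ at that start, so $|x_n|\ge0.58$ for the next $2\ell$ steps. During the $\ell$ steps following the subinterval, any $t=\lceil\pi/(\Gamma a)\rceil$ consecutive rotations have total angle $\pi+o(1)$. Hence $|x_{n+t}+x_n|\le7/\Gamma$ there, and
$$|x_{n+t}-x_n|\ge1.16-7/\Gamma>1/2 .$$
This gives $\lfloor\ell/t\rfloor$ jumps. Here $\ell/t\to\Gamma/(10\pi)$, and $\Gamma$ is arbitrary.

*Case 2: $\omega^*=O(a)$.* Fix $J$. Choose successive intervals $E_1,E_1',\dots,E_J,E_J'$ in $\mathcal I$, where $E_j$ is shortest subject to $\omega(E_j)\ge\omega(\mathcal I)/(2J)$, and $E_j'$ has $100\ell$ elements. They fit into $\mathcal I$, because they use weight at most $\omega(\mathcal I)/2+101J\omega^*<\omega(\mathcal I)$.

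On $E_j$, move $h$ from $0$ to $a$ for odd $j$, and back to $0$ for even $j$. Then $D_n=O(J^2a^2/\omega(\mathcal I))=o(a)$. Lemma 6 applies on $E_j'$ with $y_n\equiv1/(1+\mathrm i)$ for odd $j$ and $y_n\equiv1$ for even $j$. We obtain $J-1$ jumps of size at least $1/\sqrt2-2/15>1/2$, and $J$ is arbitrary. ∎

The failure in (ii) can be seen on a single trajectory.

**Corollary 9.** *Assume (2) and $K=\infty$. For every sequence of integers $\{M_j\}$ there is one normalized problem in $\ell^2$, with linear mappings $S_i$, such that $J(\{x_n\};2^{-j-1})\ge M_j$ for all $j\ge1$.*

*Proof.* For each $j$, take a planar example with at least $M_j$ jumps of size $1/2$, and multiply its vector $u$ by $2^{-j}$. The orthogonal direct sum of these problems is normalized, and (6) acts on each summand separately. ∎

We now determine the exact orders at the threshold and beyond it.

**Theorem 10.** *Consider (1) with $\alpha_n=\alpha_1n^{-b}$, where $\alpha_1,b\in(0,1)$, and fix $0<\varepsilon\le1/4$.*

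(i) *For $K>0$, define the weights by $s_n=1/(1+K\alpha_n)$, so that (3) equals $K$. Then*
$$\mathcal J(\varepsilon)\asymp K\log K\qquad(K\to\infty).$$

(ii) *Let $\omega_n\asymp n^{-1-\sigma}$ with $\sigma>0$. If $\sigma\ge b$, then $\mathcal J(\varepsilon)<\infty$. If $\sigma<b$, then*
$$\mathcal J_N(\varepsilon)\asymp N^{\min\{b-\sigma,\;1-b/2\}}\qquad(N\to\infty).$$

*The implicit constants may depend on $\varepsilon$ and the fixed parameters, but not on $K$ in* (i) *or on $N$ in* (ii). *The lower bounds hold with $F=0$, $A=\eta I$, constant $V$, and linear mappings $S_i$ of a separable Hilbert space.*

*Proof.* The upper bound in (i) and the case $\sigma\ge b$ follow from Theorem 8.

*Step 1. Prove the upper bound for $\sigma<b$.*

Put $d_n=\|x_{n+1}-x_n\|$. Divide (5) by $\alpha_{n+1}$ and sum by parts:
$$\nu\sum_{n\le N}d_n\le\frac{d_1}{\alpha_2}+\sum_{n=2}^Nd_n\Big(\frac1{\alpha_{n+1}}-\frac1{\alpha_n}\Big)+O\Big(\sum_{n\le N}n^{b-1-\sigma}\Big).$$
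The differences $1/\alpha_{n+1}-1/\alpha_n$ tend to zero and $d_n\le2R$. Hence $\sum_{n\le N}d_n=O(N^{b-\sigma})$.

Since $L_nT_r$ is nonexpansive and fixes $p$, Lemma 2(i) also gives
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-\frac\beta{1-\beta}\|x_n-U_nx_n\|^2+O(\alpha_n).$$
Therefore $\sum_{n\le N}d_n^2=O(N^{1-b})$, and so $\sum_{n\le N}d_n=O(N^{1-b/2})$. The number of jumps is at most $\varepsilon^{-1}\sum_{n\le N}d_n$.

*Step 2. Build one window of jumps.*

Let $\delta\in(0,1/10]$ be a small constant. For a large integer $n_0$, put
$$M=\Big\lfloor\frac{n_0}{300}\Big\rfloor,\quad a=a_{n_0},\quad\hat\omega=\min_{n_0<n\le n_0+3M}\omega_n,\quad v=\delta\min\Big\{\frac{\hat\omega}a,\sqrt a\Big\},\quad m=vM .$$
On the window $[n_0,n_0+3M]$ we have $0.99a\le a_n\le a$. Also $Ma\to\infty$ as $n_0\to\infty$. Suppose that $m\ge42$.

Take the objects of Lemma 7, shift their indices by $n_0$, and multiply each $P_n$ by $a$. Put $P_n=0$ outside the window. Then $\|Y\|\le\delta\sqrt a$ and $\|\Delta P_n\|\le c_1\delta\omega_n$, so Lemma 5 applies for small $\delta$.

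Let $E$ be any partial sum of $\sum_i\Delta P_i^*\Delta P_i/\omega_i$ over the window. This operator is positive, and Lemma 7(iii) gives
$$\|E\|\le c_1\delta a,\qquad\|Eu\|\le\big(\|E\|\langle Eu,u\rangle\big)^{1/2}\le c_1\delta a\,m^{-1/6}. \tag{17}$$

Suppose that
$$\|D_ny_n\|\le a/100\qquad(n_0+M\le n\le n_0+2M). \tag{18}$$
For large $n_0$, all other hypotheses of Lemma 6 hold in this range. Thus $\|x_n-y_n\|\le1/15$ during at least $M/2$ consecutive steps. By Lemma 7(ii), every $\lceil2/v\rceil\le3/v$ of these steps give a jump of size at least $3/7-2/15>1/4$. So (18) implies that the window contains at least $m/6-1\ge m/7$ jumps.

*Step 3. Prove the lower bound in* (ii).

Use a single window with $n_0=\lfloor N/2\rfloor$. By (7) and (17), $\|D_n\|=O(\delta a)$ on it, so (18) holds for small $\delta$. The required number of jumps follows from
$$m\asymp N\min\{N^{b-1-\sigma},N^{-b/2}\}\to\infty .$$

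*Step 4. Prove the lower bound in* (i).

For fixed $K$,
$$\omega_n=K(\alpha_{n-1}-\alpha_n)s_{n-1}s_n\sim bK\alpha_n/n .$$
Hence every sufficiently late window has $\hat\omega/a\le\sqrt a$ and $m\ge c_2\delta K$, where $c_2>0$ depends only on $b$ and $\mu\eta$.

Let $W=\lfloor\frac16\log_2K\rfloor$. Use the disjoint windows starting at $2^jn_0$, $0\le j<W$, and denote their parameters $a$ by $a^{(j)}$. They share the vector $u$, but we give them mutually orthogonal spaces $H'_j$. Extend all operators by zero, add the operators $Y$ and the sequences $P_n$ of the different windows, and apply Lemma 5.

In window $j$, the vector $y_n$ lies in $\mathbb Ru\oplus H'_j$. The operators $Y$ of the other windows annihilate it, and their operators $P_n$ vanish at these times. The operator $E$ of an earlier window maps it to $\langle y_n,u\rangle Eu$. Since $a^{(i)}\le2^{j-i}a^{(j)}$ for $i<j$, formulas (7) and (17) give
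$$\frac{\|D_ny_n\|}{a^{(j)}}=O\Big(\delta+\delta(c_2\delta K)^{-1/6}\sum_{i<j}2^{j-i}\Big)=O(\delta^{5/6}).$$
Here we used $\sum_{i<j}2^{j-i}\le2^W\le K^{1/6}$, and the constant is independent of $K$.

Choose $\delta$ so that this ratio is at most $1/100$. For any $K\ge\max\{64,42/(c_2\delta)\}$, choose $n_0$ sufficiently large. Then (18) holds in every window, and Step 2 gives at least $Wc_2\delta K/7$ jumps in total. ∎

**Remark 11.** The unbounded fluctuations are caused by truncation. If $L_n$ in (1) is replaced by the full average $L=\sum_i\omega_iS_i'$, then under (2) the number of jumps is $O(\varepsilon^{-q})$ for all weights. Indeed, that iteration is (1) for the constant family $L,L,\dots$, to which we may assign weights with $K\le1$.

**Remark 12.** We do not claim that the exponent $q$ is optimal. Theorem 10 does not cover $b=1$ and does not determine the orders in a fixed finite dimension. The extremal problem in Theorem 10(ii) depends on $N$, as it must, because each individual trajectory converges.

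## 4. Examples

We apply the results to the step sizes used in the experiments of [5].

**Example 13.** Both experiments in [5] take $\omega_n=2^{-n}$, so that $(1-s_n)/s_n=1/(2^n-1)$. The step sizes $1/(20\sqrt n)$ and $1/(10n)$ satisfy (2) and give $K=20$ and $K=10$, respectively. For these parameters, strong convergence improves to a uniform bound $O(\varepsilon^{-q})$ on the number of jumps.

**Example 14.** Keep these step sizes, but let $\omega_n$ be proportional to $n^{-5/4}$. The convergence theorem of [5] still applies. By Theorem 8, neither step sequence admits a uniform fluctuation bound, even in the plane. For $\alpha_n=1/(20\sqrt n)$, Theorem 10 gives $\mathcal J_N(1/4)\asymp N^{1/4}$.

**Example 15.** Let $\omega_n=1/(n(n+1))$. Then $(1-s_n)/s_n=1/n$, and $K\le\Lambda$ because (2) implies $\alpha_n\ge1/(\Lambda n)$. More generally, a weight sequence gives uniform fluctuation bounds for every step sequence satisfying (2) if and only if $\sum_{i>n}\omega_i=O(1/n)$. Sufficiency follows in the same way, and necessity follows by taking $\alpha_n=1/(2n)$.
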